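# The Minimax Tradeoff Between Hinge Loss, Margin, and Spectrum in Kernel Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the spectrum of a kernel governs the risk of large-margin classification. Let $N$ be the supremum, over distributions of the instances, of the effective dimension $\sum_i\lambda_i/(\lambda_i+\gamma^2)$ of the kernel. Suppose that some function of norm at most $1/\gamma$ has expected hinge loss at most $D$. For every kernel, whenever $D\le 1/2$ and $20\le N\le n$, the minimax expected classification error from $n$ independent examples is**

$$D/2+\Theta\big(\sqrt{DN/n}+N/n\big),$$

**with universal constants. The upper bound is attained by a single halfspace, found by one convex quadratic program tuned with $\gamma$, $D$, and $N$. The program is a variant of the support vector machine in which each example receives a random target margin. For separable data no tuning is needed.**

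**The main tool is a leave-one-out bound that holds for every individual sample and involves only the spectrum of the examples inside the margin band. It also yields risk tail bounds in terms of the empirical hinge loss. These can be made adaptive to the margin and the spectrum at a doubly logarithmic cost in the confidence term.**

***Index Terms*—Effective dimension, hinge loss, kernel functions, leave-one-out error, minimax risk, support vector machines.**

## I. Introduction

In binary classification a learner receives independent examples $(X_1,Y_1),\dots,(X_n,Y_n)$ from an unknown distribution on $\mathcal X\times\{-1,1\}$. It returns a hypothesis $h$, which is judged by $\mathtt{risk}(h)=\mathbb P(h(X)\ne Y)$. Learners may be randomized.

Throughout, $K$ is a measurable positive semidefinite kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $\mathcal H_K$, and $\phi(x)=K(x,\cdot)$. The *empirical hinge loss* of $f\in\mathcal H_K$ is

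$$D_n(f)=\frac1n\sum_{i=1}^n\big(1-Y_if(X_i)\big)_+ .$$

Margin $\gamma$ corresponds to the constraint $\|f\|\le1/\gamma$. We write $\mathcal P(\gamma,D)$ for the set of distributions under which some such $f$ has expected hinge loss at most $D$. The case $D=0$ is called *separable*.

Cesa-Bianchi, Conconi, and Gentile [1] extracted from a run of the kernel Perceptron a hypothesis whose risk is, with probability $1-\delta$, at most

$$\inf_f\Big(D_n(f)+\frac{\|f\|}{n}\sqrt{\textstyle\sum_i\Lambda_i}\Big)+O\Big(\sqrt{\ln(n/\delta)/n}\Big).\tag{1}$$

Here the $\Lambda_i$ are the eigenvalues of the Gram matrix of the mistaken examples. For the second-order Perceptron they replaced the trace by $\sum_i\ln(1+\Lambda_i/a)$, multiplied by a factor depending on $f$ and on a parameter $a$. They observed that such bounds are hard to compare with those of [2], which use only the large eigenvalues, but of the whole Gram matrix. This leaves a basic question. For a given kernel, what is the best possible tradeoff between hinge loss, margin, and spectrum, and can convex optimization attain it?

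Sharp answers are known at two extremes. On separable data, the support vector machine (SVM) has risk $O((d+\ln(1/\delta))/n)$ in dimension $d$ [3]. It has risk $O((R^2/\gamma^2+\ln(1/\delta))/n)$ when $K(x,x)\le R^2$ [4]. Leave-one-out bounds in terms of $R/\gamma$ extend to nonseparable data [5]. For commonly used kernels, however, $d$ is infinite and $R^2/\gamma^2$ is far too large.

Between the extremes, uniform convergence gives bounds in terms of the fat-shattering dimension, with extra logarithmic factors [6]. It also gives spectral bounds, such as those of [7] under a noise condition. The spectral bounds of [8] come with lower bounds for sub-Gaussian distributions with independent features.

General methods remove the logarithms in separable problems. One-inclusion predictors attain the optimal rate in terms of the shattering dimension [9], [10], but are not known to be efficient. Majority votes over subsamples are optimal for classes of finite VC dimension and for boosting [11], [12]. Neither method returns a halfspace. For classes of finite VC dimension, an optimal agnostic learner was recently given in [13].

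We answer the question in terms of the following quantity. For a distribution $\pi$ supported on finitely many points $x_j\in\mathcal X$, let $\lambda_i(\pi)$ be the eigenvalues of the matrix with entries $\sqrt{\pi_j\pi_k}\,K(x_j,x_k)$. Define

$$N(\gamma)=\sup_\pi\sum_i\frac{\lambda_i(\pi)}{\lambda_i(\pi)+\gamma^2}.\tag{2}$$

Restricting $\pi$ to the sample instances defines a statistic $N_n(\gamma)\le N(\gamma)$, which is the value of a concave maximization problem. Clearly $N(\gamma)\le\min\{d,R^2/\gamma^2\}$.

Theorem 7 shows that the minimax expected risk over $\mathcal P(\gamma,D)$ is $D/2+\Theta(\sqrt{DN(\gamma)/n}+N(\gamma)/n)$, provided that $D\le1/2$ and $20\le N(\gamma)\le n$. Both the upper and the lower bound hold for each kernel separately, with no assumption on eigenvalue decay or eigenfunctions.

As in [1], we first prove an inequality for individual samples (Section II) and then apply elementary statistical arguments (Section III). The inequality cannot be a worst-case mistake bound. For the linear kernel on the unit circle we have $N(\gamma)\le2$, yet bisection forces any on-line learner to make $\Omega(\ln(1/\gamma))$ mistakes. We therefore bound the leave-one-out error.

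## II. Leave-One-Out Analysis With Random Margins

Removing an example from an SVM moves the solution by an amount that is easy to express through the Gram matrix, provided that the other support vectors stay the same [14]. In general they do not. We avoid this difficulty by giving each example a random target margin. Averaging over the target converts a bound on infinitesimal changes into a bound on the effect of removal. The argument is related to the computation of degrees of freedom by Stein's identity [15].

In this section the sample is fixed and arbitrary, and expectations refer to the target margins only. Put $z_i=y_i\phi(x_i)$. For $q\in[0,1]^n$ and $a>0$, let $|q|=\sum_iq_i$, $C_q=\sum_iq_i\,z_i\otimes z_i$, and

$$d_a(q)=\operatorname{tr}\big(C_q(aI+C_q)^{-1}\big)=\sum_iq_i\langle z_i,(aI+C_q)^{-1}z_i\rangle .$$

For a set $F$ of indices, $C_F$ denotes $C_q$ with $q$ the indicator of $F$.

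If $q\ne0$, the nonzero eigenvalues of $C_q$ are $|q|\lambda_i(\pi)$, where $\pi=q/|q|$. Since $cx/(cx+1)\le\max\{1,c\}\,x/(x+1)$ for $c,x\ge0$, we have

$$d_a(q)\le N_n(\gamma)\big(1+\gamma^2|q|/a\big).\tag{3}$$

Let $\sigma:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $\sigma(s)=0$ for $s\le0$ and $\sigma(s)=s$ for $0<s<\varepsilon$. Here $\varepsilon\in(0,\infty]$. Put $\psi(s)=\int_0^s\sigma$. Given $\lambda>0$ and target margins $b_1,\dots,b_n$, consider

$$w=\operatorname*{argmin}_{g\in\mathcal H_K}\Big(\frac\lambda2\|g\|^2+\sum_{i=1}^n\psi\big(b_i-\langle g,z_i\rangle\big)\Big).\tag{4}$$

Let $w^{(i)}$ be the solution with the $i$th term removed, and write

$$u_i=\langle w,z_i\rangle,\qquad v_i=\langle w^{(i)},z_i\rangle,\qquad s_i=b_i-u_i,\qquad\alpha_i=\sigma(s_i).$$

The leave-one-out margin $v_i$ does not depend on $b_i$. The optimality condition for (4) is $\lambda w=\sum_j\alpha_jz_j$.

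Let $w'$, with coefficients $\alpha_j'$, be the solution after $b_i$ is changed or the $i$th term is removed. In the latter case $\alpha_i'=0$. Set $\Delta=w-w'$ and $t_j=\langle\Delta,z_j\rangle$. Subtract the two optimality conditions and take the inner product with $\Delta$. Since $\alpha'_j=\sigma(s_j+t_j)$ for $j\ne i$, this gives

$$\lambda\|\Delta\|^2+\sum_{j\ne i}|t_j|\,\big|\sigma(s_j+t_j)-\sigma(s_j)\big|=(\alpha_i-\alpha_i')\,t_i.\tag{5}$$

Finally, let $F=\{j:0<s_j<\varepsilon\}$ and $h_i(a)=\langle z_i,(aI+C_F)^{-1}z_i\rangle$. If $q\in[0,1]^n$ is supported on $F$, then $C_q\preceq C_F$, and so

$$\sum_iq_ih_i(a)\le d_a(q).\tag{6}$$

*Lemma 1:* For every $i$ the following hold.

(a) $v_i\le u_i$, with equality if $s_i\le0$. In particular, $v_i<b_i$ implies $s_i>0$.

(b) As a function of $b_i$, the residual $s_i$ is nondecreasing and 1-Lipschitz.

(c) Wherever this function is differentiable and $i\in F$, its derivative is at least $1-h_i(\lambda)$.

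*Proof:* For a removal, (5) gives $\lambda\|\Delta\|^2\le\alpha_it_i$, where $t_i=u_i-v_i$. This proves (a).

Now decrease $b_i$ by $\eta>0$, so that $s_i$ decreases by $\eta-t_i$. If $t_i<0$ or $t_i>\eta$, the right side of (5) is nonpositive. That forces $\Delta=0$, a contradiction. Hence $0\le t_i\le\eta$, which is (b).

It also follows that $\lambda\|\Delta\|^2\le\eta^2$. So for small $\eta$, the residuals indexed by $F$ stay in $(0,\varepsilon)$. If $i\in F$, then $\alpha_i-\alpha_i'=\eta-t_i$, and (5) yields $\langle\Delta,(\lambda I+C_F)\Delta\rangle\le\eta t_i$. By the Cauchy–Schwarz inequality, $t_i^2\le h_i(\lambda)\eta t_i$. Thus $t_i\le h_i(\lambda)\eta$, which proves (c). □

### A. Separable Samples

Draw $b_1,\dots,b_n$ independently and uniformly from $[1,2]$. The *random-margin SVM* returns the $w$ of smallest norm such that $y_iw(x_i)\ge b_i$ for all $i$. It has no parameters.

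*Theorem 2:* Suppose that some $f$ with $\|f\|\le1/\gamma$ satisfies $y_if(x_i)\ge1$ for all $i$. Then the leave-one-out margins of the random-margin SVM satisfy

$$\mathbb E\,\#\{i:v_i<1\}\le36\,N_n(\gamma).$$

*Proof:* Write $N=N_n(\gamma)>0$ and $a=2\gamma^2N$. We first prove the bound for (4) with $\sigma(s)=s_+$, $\varepsilon=\infty$, and $\lambda\le a$. Comparing $w$ with $2f$ in (4) gives

$$\sum_i\alpha_i\le\sum_i\alpha_ib_i=\sum_i\alpha_i^2+\lambda\|w\|^2\le4\lambda/\gamma^2 .$$

Let $G_F$ be the Gram matrix of the $z_j$ with $j\in F$. For $i\in F$,

$$1-h_i(\lambda)=\lambda\big[(G_F+\lambda I)^{-1}\big]_{ii}\ge\lambda\big[(G_F+aI)^{-1}\big]_{ii}=\frac\lambda a\big(1-h_i(a)\big).$$

Fix all targets except $b_i$, and suppose that $v_i<1$. By Lemma 1(a), $i\in F$ for all $b_i\in[1,2]$. Lemma 1(c) and integration by parts give

$$\frac\lambda a\int_1^2(2-b_i)\big(1-h_i(a)\big)\,db_i\le\int_1^2(2-b_i)\frac{\partial s_i}{\partial b_i}\,db_i\le\int_1^2\alpha_i\,db_i .$$

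Set $q_i=(2-b_i)\mathbf 1\{v_i<1\}$. Summing over $i$ and using (6) and (3), we obtain

$$\mathbb E|q|\le\mathbb E\,d_a(q)+4a/\gamma^2\le9N+\tfrac12\mathbb E|q| .$$

Hence $\mathbb E\,\#\{i:v_i<1\}=2\,\mathbb E|q|\le36N$.

Now let $\lambda\to0$. Each $w^{(i)}$ lies in the span of the sample, its norm is at most that of the corresponding hard-margin solution, and its constraint violations tend to zero. By uniqueness, it converges to that solution. Fatou's lemma completes the proof. □

### B. General Samples

Fix $a>0$ and $0<\varepsilon\le1/6$, and put $\tau=1-3\varepsilon\ge1/2$. The learner $\mathtt A(a,\varepsilon)$ works as follows.

1. It draws the $b_i$ independently and uniformly from $[1-2\varepsilon,1]$.
2. It solves (4) with $\lambda=a$ and
$$\sigma(s)=(1-\varepsilon^2)\min\{s_+,\varepsilon\}+\varepsilon^2\min\{s_+,3\}.$$
3. It draws $\theta$ uniformly from $[-\tau,\tau]$ and returns $x\mapsto\operatorname{sgn}(w(x)-\theta)$.

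Step 2 is a convex quadratic program that depends on the instances only through their Gram matrix. The slope of $\sigma$ is $1$ on $(0,\varepsilon)$ and $\varepsilon^2$ on $(\varepsilon,3)$. Thus $\psi/\varepsilon$ is a slightly curved hinge loss. We will use

$$\sigma\le\varepsilon(1+3\varepsilon)\le\tfrac32\varepsilon,\qquad\varepsilon(s-\varepsilon)_+\le\psi(s)\le\varepsilon(1+3\varepsilon)s_+ .\tag{7}$$

Step 3 is the standard way to obtain the factor $1/2$ in front of the hinge loss. An example with margin $u$ is misclassified with probability

$$r(u)=\min\Big\{1,\frac{(\tau-u)_+}{2\tau}\Big\}.$$

The expected number of leave-one-out errors is therefore $\mathbb E\sum_ir(v_i)$.

Let $B=\{i:|w(x_i)|<1\}$ be the *margin band*, and define

$$\kappa=\max\big\{d_a(q)-|q|/4:\ q\in[0,1]^n\text{ supported on }B\big\}.$$

Let $\Lambda_1,\Lambda_2,\dots$ be the eigenvalues of the Gram matrix of the examples in $B$. Monotonicity of $d_a$ and inequality (3) give, respectively,

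$$\kappa\le\sum_i\frac{\Lambda_i}{\Lambda_i+a},\qquad\text{and}\qquad\kappa\le N_n(\gamma)\ \text{ whenever }a\ge4\gamma^2N_n(\gamma).\tag{8}$$

We must bound the gaps $g_i=r(v_i)-r(u_i)$. By Lemma 1(a), and because $r$ is nonincreasing and 1-Lipschitz, $0\le g_i\le\min\{1,u_i-v_i\}$. Moreover, $g_i=0$ if $s_i\le0$ or $u_i\le-\tau$. The remaining indices form two subsets of $B$,

$$S=\{i:s_i\ge\varepsilon/2,\ u_i>-\tau\},\qquad S'=\{i:0<s_i<\varepsilon/2\}.$$

Put $\Gamma=\sum_{i\in S}g_i$ and $\Gamma'=\sum_{i\in S'}g_i$.

At the examples in $S$ the loss is curved in both directions, and no randomness is needed. The next proof uses a truncated and regularized form of Lewis weights [16].

*Lemma 3:* For all values of the target margins,

$$\Gamma\le\frac{9\kappa}{4\varepsilon}+\frac9{16}\,\varepsilon|S| .$$

*Proof:* For $j\in S$ we have $\varepsilon/2\le s_j<2$. The slope of $\sigma$ is at least $\varepsilon^2$ on $(0,3)$, and $\sigma(s_j)\ge\varepsilon/2\ge\varepsilon^2$. Hence

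$$|\sigma(s_j+t)-\sigma(s_j)|\ge\varepsilon^2\min\{|t|,1\}\qquad\text{for all real }t.$$

Apply (5) to the removal of some $i\in S$. We have $\alpha_i\le\varepsilon+2\varepsilon^2$, and including the index $j=i$ in the sum below adds at most $\varepsilon^2t_i$. Therefore

$$a\|\Delta\|^2+\varepsilon^2\sum_{j\in S}\min\{t_j^2,|t_j|\}\le\tfrac32\,\varepsilon t_i.\tag{9}$$

For $q\in[0,\varepsilon^2]^S$, let $\rho_j(q)=\big(\varepsilon\langle z_j,(aI+C_q)^{-1}z_j\rangle\big)^{1/2}$. This is continuous in $q$. By Brouwer's theorem there is a $q$, not depending on $i$, such that

$$q_j=\frac{\varepsilon^2}{\max\{1,\rho_j\}}\qquad(j\in S).$$

For this $q$ we have $d_a(q)=\varepsilon\sum_{j\in S}\min\{\rho_j^2,\rho_j\}$.

Define $\nu\ge0$ by $\varepsilon\nu^2=\langle\Delta,(aI+C_q)\Delta\rangle$. By Cauchy–Schwarz, $|t_j|\le\rho_j\nu$, and so

$$q_jt_j^2\le\varepsilon^2\min\{t_j^2,\nu|t_j|\}\le\varepsilon^2\max\{1,\nu\}\min\{t_j^2,|t_j|\}.$$

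Together with (9), this yields

$$\nu^2\le\tfrac32\max\{1,\nu\}\,t_i\le\tfrac32\max\{1,\nu\}\,\rho_i\nu .$$

If $\rho_i<2/3$, it follows that $\nu<1$, and then that $\nu\le\frac32\rho_i$. In that case $g_i\le t_i\le\frac32\rho_i^2$. If $\rho_i\ge2/3$, we use $g_i\le1$. In both cases $g_i\le\frac94\min\{\rho_i^2,\rho_i\}$.

Summing over $i\in S$ gives $\Gamma\le9d_a(q)/(4\varepsilon)$. Finally, $d_a(q)\le\kappa+\varepsilon^2|S|/4$. □

The examples in $S'$ may have arbitrarily small coefficients. They are controlled through the random targets.

*Lemma 4:* $\mathbb E\Gamma'\le2\,\mathbb E\kappa+2\,\mathbb E\Gamma$.

*Proof:* Fix $i$ and all targets except $b_i$, and suppose that $r(v_i)>0$. Then $v_i<\tau$, so $s_i>0$ for every $b_i\in[1-2\varepsilon,1]$. Let $I_1$ be the part of this interval where $s_i<\varepsilon/2$, and $I_2$ the part where $\varepsilon/2\le s_i<\varepsilon$. Both are intervals, by Lemma 1(b).

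On both parts $u_i>b_i-\varepsilon\ge\tau$, so $g_i=r(v_i)$. Also, $i\in S'\subseteq F$ on $I_1$, and $i\in S$ on $I_2$. We claim that

$$\int_{I_1}\big(1-h_i(a)\big)\,db_i\le|I_2|+\tfrac14|I_1|.\tag{10}$$

We may assume that $I_1$ is nonempty. By Lemma 1(c), the left side is at most the increase of $s_i$ on $I_1$, which is at most $\varepsilon/2$. If $s_i$ reaches $\varepsilon$, then $|I_2|\ge\varepsilon/2$, because $s_i$ is 1-Lipschitz. Otherwise $|I_1|+|I_2|=2\varepsilon$. In either case the right side of (10) is at least $\varepsilon/2$, which proves the claim.

Multiply (10) by $r(v_i)/(2\varepsilon)$, average over the other targets, and sum over $i$. Set $q_i=g_i\mathbf 1\{i\in S'\}$, so that $|q|=\Gamma'$. Using (6) and the definition of $\kappa$, we get

$$\tfrac34\mathbb E\Gamma'\le\mathbb E\sum_iq_ih_i(a)+\mathbb E\Gamma\le\mathbb E\kappa+\tfrac14\mathbb E\Gamma'+\mathbb E\Gamma .$$

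Rearranging proves the lemma. □

We can now prove the pointwise bound on which the rest of the paper is based.

*Theorem 5:* For every kernel, every sample of size $n$, all $a>0$ and $0<\varepsilon\le1/6$, and every $f\in\mathcal H_K$, the expected number of leave-one-out errors of $\mathtt A(a,\varepsilon)$ is at most

$$\Big(\frac12+17\varepsilon\Big)nD_n(f)+\frac{2a\|f\|^2+8\,\mathbb E\kappa}{\varepsilon}.$$

*Proof:* Write $T=nD_n(f)$. Comparing $w$ with $f$ in (4) and using (7) gives

$$\varepsilon\sum_i(s_i-\varepsilon)_+\le\varepsilon(1+3\varepsilon)T+\frac a2\|f\|^2 .$$

Since $\tau-u_i\le s_i-\varepsilon$ and $\tau=1-3\varepsilon\ge1/2$, it follows that

$$\sum_ir(u_i)\le\Big(\frac12+6\varepsilon\Big)T+\frac{a\|f\|^2}{2\varepsilon}.\tag{11}$$

Next let $A=\sum_i\alpha_i$. Whenever $\alpha_i>0$ we have $u_i<1$, so $a\|w\|^2=\sum_i\alpha_iu_i\le A$. Hence

$$A=\sum_i\alpha_i\big(1-\langle f,z_i\rangle\big)+a\langle f,w\rangle\le\frac32\varepsilon T+\frac a2\|f\|^2+\frac A2 .$$

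Every $i\in S$ has $\alpha_i\ge\varepsilon/2$. Thus $\varepsilon|S|\le2A\le6\varepsilon T+2a\|f\|^2$. Lemmas 3 and 4 now give

$$\mathbb E\sum_ig_i\le3\,\mathbb E\Gamma+2\,\mathbb E\kappa\le\Big(\frac{27}{4\varepsilon}+2\Big)\mathbb E\kappa+\frac{81}8\varepsilon T+\frac{27}8a\|f\|^2 .$$

Add (11) and use $\varepsilon\le1/6$. □

## III. Applications

We return to independent and identically distributed examples. By exchangeability, the expected risk of either learner after $n$ examples equals its expected fraction of leave-one-out errors on $n+1$ examples. For instance, Theorem 2 shows that the random-margin SVM satisfies

$$\mathbb E\,\mathtt{risk}(\operatorname{sgn}w)\le\frac{36\,N(\gamma)}{n+1}\tag{12}$$

on $\mathcal P(\gamma,0)$, without knowing $\gamma$ or $N(\gamma)$.

For the lower bounds we relate $N(\gamma)$ to shattering. Let $V(\gamma)$ be the largest number of points of $\mathcal X$ on which every vector of signs is interpolated by a function of norm at most $1/\gamma$. Connections between shattering and Gram eigenvalues were studied in [2], [8]. We need the following two-sided version, in which the scale $\gamma$ is the same on both sides. It is proved in the Appendix.

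*Lemma 6:* For every kernel and every $\gamma>0$, $\ V(\gamma)/2\le N(\gamma)\le8V(\gamma)+4$.

Our main result follows.

*Theorem 7:* Let $K$ be any kernel, let $\gamma>0$, and suppose that $N=N(\gamma)$ is positive and finite.

(a) Let $D\ge0$, $a=4\gamma^2N$, and $\varepsilon=\min\{1/6,\sqrt{N/(nD)}\}$, with $\varepsilon=1/6$ if $D=0$. For every distribution in $\mathcal P(\gamma,D)$, the output $H$ of $\mathtt A(a,\varepsilon)$ satisfies

$$\mathbb E\,\mathtt{risk}(H)\le\frac D2+33\sqrt{\frac{DN}n}+96\,\frac Nn .$$

(b) Let $0\le D\le1/2$ and $20\le N\le n$. For every learner there is a distribution in $\mathcal P(\gamma,D)$ under which its output $H$ satisfies

$$\mathbb E\,\mathtt{risk}(H)\ge\frac D2+\frac1{1280}\Big(\sqrt{\frac{DN}n}+\frac Nn\Big).$$

*Proof:* (a) Apply Theorem 5 to $n+1$ examples, with an $f$ of norm at most $1/\gamma$ and expected hinge loss at most $D$. By (8), $\kappa\le N$. So the expected risk is at most $(\frac12+17\varepsilon)D+16N/(\varepsilon n)$. Substituting $\varepsilon$ gives the claim.

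(b) We use the usual hypercube construction [17, Ch. 14]. Let $k=\lceil N/20\rceil$. Since $(N-4)/8\ge N/20+1$, Lemma 6 provides points $x_0,\dots,x_k$ on which every sign vector is interpolated with norm at most $1/\gamma$. Set

$$\xi=\frac k{2n},\qquad e=\max\{\sqrt{D\xi},\xi\},\qquad p=\frac{D+e}k,\qquad\beta=\frac e{D+e}.$$

As $D,\xi\le1/2$, we have $kp\le1$. Also $p\beta^2=e^2/(k(D+e))\le1/(2n)$.

For $y\in\{-1,1\}^k$, define $P_y$ as follows. Each $x_j$ with $j\ge1$ has mass $p$, and its label equals $y_j$ with probability $(1+\beta)/2$. The point $x_0$ has the remaining mass and label $1$.

The Bayes risk of $P_y$ is $kp(1-\beta)/2=D/2$. The function interpolating $(1,y)$ has expected hinge loss $D$, so $P_y\in\mathcal P(\gamma,D)$. Each $j$ with $H(x_j)\ne y_j$ adds $p\beta$ to the risk.

If $y$ and $y'$ differ in one coordinate, the Hellinger affinity of $P_y^n$ and $P_{y'}^n$ is

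$$\big(1-p+p\sqrt{1-\beta^2}\big)^n\ge(1-p\beta^2)^n\ge\tfrac12 .$$

By Le Cam's inequality, the two error probabilities of any test between them sum to at least half the squared affinity, which is at least $1/8$. For uniformly random $y$, each event $H(x_j)\ne y_j$ therefore has probability at least $1/16$. The average risk is at least $D/2+e/16$. It remains to note that $e\ge(\sqrt{D\xi}+\xi)/2$ and $\xi\ge N/(40n)$. □

Under the conditions of part (b), the bound (12) is also optimal up to a constant factor. If a halfspace through the origin is wanted, one can take $\theta=0$. This at most doubles the bound in part (a), since $r(u)\ge1/2$ for $u\le0$.

The quantity $N(\gamma)$ is often explicit. Suppose that $K$ is continuous and invariant under a compact group acting transitively on $\mathcal X$, as with dot-product kernels on a sphere. The sum in (2) is concave, continuous, and invariant as a function of $\pi$. Its supremum is therefore its value at the uniform distribution. If the eigenvalues under that distribution are of order $i^{-p}$ with $p>1$, then $N(\gamma)$ is of order $\gamma^{-2/p}$ for small $\gamma$. Radius–margin bounds have $\gamma^{-2}$ in its place.

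We turn to tail bounds. Following the plan of [1], we generate an ensemble and test each member on examples it has not seen. The selection step is a single-draw PAC-Bayesian argument in the manner of [18].

Let $n=2m$ and $L=\ln(2/\delta)$, where $0<\delta\le1$. Independently for $j=1,\dots,m$, run $\mathtt A(a,\varepsilon)$ on a uniformly random half of the sample. Let $H_j$ be its output and $M_j$ its error rate on the other half. Put

$$M=\frac1m\sum_jM_j,\qquad U=\Big(\sqrt M+\sqrt{2L/m}\Big)^2 .$$

Return $\widehat H=H_j$ with probability proportional to $\exp\big(-M_j\sqrt{2mL/U}\big)$.

Let $\bar\kappa$ be the expectation of $\kappa$, given the sample, when $\mathtt A(a,\varepsilon)$ is run on a uniformly random subset of $m+1$ examples. Define

$$\mu=\inf_{f\in\mathcal H_K}\Big[\Big(\frac12+17\varepsilon\Big)D_n(f)+\frac{4a\|f\|^2+16\bar\kappa}{\varepsilon n}\Big].$$

*Theorem 8:* For every kernel, every distribution, even $n$, and all fixed $a>0$ and $0<\varepsilon\le1/6$, with probability at least $1-\delta$,

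$$\mathtt{risk}(\widehat H)\le U\le\mu+7\sqrt{\frac{\mu L}n}+12\,\frac Ln .$$

*Proof:* For $x>0$ let

$$W_j(x)=\exp\big(\sqrt{2mL}\,(x-M_j)/\sqrt x-L\big),$$

which is increasing in $x$. Put $R_j=\mathtt{risk}(H_j)$. Given $H_j$, the count $mM_j$ is binomial with mean $mR_j$. Hence, for $\beta>0$,

$$\mathbb E\big[e^{-\beta mM_j}\mid H_j\big]\le\exp\big(-mR_j(\beta-\beta^2/2)\big).$$

Taking $\beta=\sqrt{2L/(mR_j)}$ shows that $\mathbb E[W_j(R_j)\mathbf 1\{R_j>0\}]\le1$.

On the other hand, $(U-M)/\sqrt U\ge\sqrt{2L/m}$, so Jensen's inequality gives $\sum_jW_j(U)\ge me^L$. The selection probabilities are proportional to $W_j(U)$. Therefore

$$\mathbb P\big(\mathtt{risk}(\widehat H)>U\big)\le\frac{e^{-L}}m\sum_j\mathbb E\big[W_j(U)\mathbf 1\{R_j>U\}\big]\le e^{-L}=\frac\delta2 .$$

Now condition on the sample. The $M_j$ are then independent, identically distributed, and lie in $[0,1]$. A random half, together with one random point outside it, forms a uniformly random subset of size $m+1$ with one uniformly random point left out. Theorem 5, averaged over this subset, shows that the mean of $M_j$ is at most $\mu$.

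By Bernstein's inequality, $\sqrt M\le\sqrt\mu+\sqrt{L/m}$ with probability at least $1-\delta/2$. On this event $\sqrt U\le\sqrt\mu+(2+\sqrt2)\sqrt{L/n}$. Squaring completes the proof. □

On $\mathcal P(\gamma,0)$, the choice $a=4\gamma^2N(\gamma)$ and $\varepsilon=1/6$ gives $\mu\le192N(\gamma)/n$. Thus, with probability at least $1-\delta$,

$$\mathtt{risk}(\widehat H)=O\Big(\frac{N(\gamma)+\ln(2/\delta)}n\Big).\tag{13}$$

The classical lower bound [19] says the following. If all labelings of $k\ge2$ points are possible targets and $\delta\le1/100$, then for every learner some target and some distribution on those points force risk $\Omega(\min\{1,(k+\ln(1/\delta))/n\})$ with probability greater than $\delta$. By Lemma 6, the bound (13) is therefore optimal for every kernel with $N(\gamma)\ge20$ and every such $\delta$.

Since $U$ is observable, it can also be used to choose the parameters.

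*Corollary 9:* Suppose that $K(x,x)\le R^2$ and that $n$ is even, and fix $0<\gamma_0\le R$. There is a learner, using only $R$, $\gamma_0$, $\delta$, the labels, and the Gram matrix, that returns a halfspace $\widehat H$ with the following property. With probability at least $1-\delta$, simultaneously for all $\gamma\in[\gamma_0,R]$ and all $f$ with $\|f\|\le1/\gamma$,

$$\mathtt{risk}(\widehat H)\le\frac{D_n(f)}2+C\sqrt{\frac{D_n(f)\,(N_n(\gamma)+L')}n}+C\,\frac{N_n(\gamma)+L'}n .$$

Here $C$ is a universal constant and $L'=\ln(2/\delta)+\ln\ln(3nR/\gamma_0)$.

*Proof:* Consider all pairs $(a,\varepsilon)$ with

$$a=4R^22^{-j},\quad0\le j\le\lceil2\log_2(R/\gamma_0)\rceil,\qquad\varepsilon=2^{-l}/6,\quad0\le l\le\lceil\log_2n\rceil .$$

Let $Q$ be their number. Apply Theorem 8 to each pair with confidence parameter $\delta/Q$, and return the hypothesis with the smallest $U$. Note that $\ln(2Q/\delta)=O(L')$.

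Given $\gamma$ and $f$, we may assume that $D_n(f)\le2$. Put $N'=\max\{1,N_n(\gamma)\}$. Since $\gamma_0^2\le\gamma^2N'\le R^2$, some pair has $4\gamma^2N'\le a\le8\gamma^2N'$ and has $\varepsilon$ within a factor of two of $\min\{1/6,\sqrt{N'/(nD_n(f))}\}$. For this pair, (8) gives $\bar\kappa\le N'$. Hence

$$\mu\le D_n(f)/2+O\big(\sqrt{D_n(f)N'/n}+N'/n\big),$$

and the claim follows. □

Theorem 8 and the first inequality in (8) combine the two features that [1] contrasted. As in (1), only a submatrix of the Gram matrix matters, and the data need not be separable. As in [2], the eigenvalues are compared with a threshold. Each eigenvalue contributes at most one, however large it is, and the factor $\sum_tf(X_t)^2$ in the second-order bound of [1] does not appear. The submatrix here belongs to the margin band rather than to the Perceptron's mistakes, so we do not claim an improvement on every individual sample.

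## IV. Conclusion and Open Problems

In the range $D\le1/2$ and $20\le N(\gamma)\le n$, the single spectral quantity $N(\gamma)$ determines, up to universal constants, how far the minimax expected risk of kernel classification lies above $D/2$. One convex program with random target margins attains this risk. The gain over radius–margin bounds can be polynomial in $1/\gamma$. The worst-case gain over fat-shattering bounds is logarithmic, and Theorem 7(b) shows that only constants remain to be improved.

Several questions remain. For nonseparable data, our matching bounds concern the expected risk, while the tail bounds involve the empirical hinge loss, which need not concentrate at a rate independent of $R/\gamma$. We do not know whether a single run of the random-margin SVM satisfies (13), or whether the doubly logarithmic term in Corollary 9 can be removed. Finally, Lemma 1 relies on the Hilbert norm. Do random margins give optimal learners for other norms as well?

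## Appendix
## Proof of Lemma 6

If a set of points has a nonsingular Gram matrix $G$, then the smallest squared norm of a function interpolating $y$ on it is $y^\top G^{-1}y$. The average of this quantity over sign vectors $y$ is $\operatorname{tr}G^{-1}$.

Suppose that all sign vectors on $k$ points are interpolated with norm at most $1/\gamma$. Then $G$ is nonsingular and $\operatorname{tr}G^{-1}\le\gamma^{-2}$. Let $\Lambda_1,\dots,\Lambda_k$ be its eigenvalues. Taking $\pi$ uniform in (2) and using Jensen's inequality, we get

$$N(\gamma)\ge\sum_{i=1}^k\frac1{1+k\gamma^2/\Lambda_i}\ge\frac k{1+\gamma^2\operatorname{tr}G^{-1}}\ge\frac k2 .$$

For the other inequality we use volume sampling, as in [20]. Fix a finitely supported $\pi$, and let $d$ be the corresponding sum in (2). We may assume that $d\ge4$. Let $A_{ij}=\sqrt{\pi_i\pi_j}\,K(x_i,x_j)/\gamma^2$. Draw a set $T$ of indices with probability $\det A_T/\det(I+A)$, where $A_T$ is the principal submatrix on $T$.

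Differentiating the identity $\det(I+tA)=\sum_Tt^{|T|}\det A_T$ at $t=1$ shows that $\mathbb E|T|=d$. If $T$ has positive probability, then its Gram matrix $G_T$ is nonsingular, and for $i\in T$,

$$[G_T^{-1}]_{ii}=\frac{\det G_{T\setminus\{i\}}}{\det G_T}=\frac{\pi_i}{\gamma^2}\,\frac{\det A_{T\setminus\{i\}}}{\det A_T}.$$

Consequently,

$$\mathbb E\operatorname{tr}G_T^{-1}\le\sum_i\frac{\pi_i}{\gamma^2}\sum_{T\ni i}\frac{\det A_{T\setminus\{i\}}}{\det(I+A)}\le\frac1{\gamma^2}.$$

The expected number of $i\in T$ with $[G_T^{-1}]_{ii}>2/(\gamma^2d)$ is therefore at most $d/2$. So some $T$ contains at least $d/2$ indices with $[G_T^{-1}]_{ii}\le2/(\gamma^2d)$. Keep $k=\lfloor d/4\rfloor$ of them.

The entry $[G_T^{-1}]_{ii}$ is the inverse squared distance from $\phi(x_i)$ to the span of the other feature vectors in $T$. It cannot increase when points are discarded. The Gram matrix $G$ of the retained points thus satisfies $\operatorname{tr}G^{-1}\le1/(2\gamma^2)$.

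By Markov's inequality, more than $2^{k-1}$ sign vectors on these points are interpolated with norm at most $1/\gamma$. By the Sauer–Shelah lemma, a family of sign vectors that shatters no set of size at least $k/2$ has at most $\sum_{i<k/2}\binom ki\le2^{k-1}$ members. Hence $V(\gamma)\ge k/2$, and $d<4(k+1)\le8V(\gamma)+4$. Taking the supremum over $\pi$ completes the proof. □
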